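\documentclass[11pt,oneside]{article}

\usepackage{palatino}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem*{curve}{Curve Selection Lemma}

\newcommand{\State}{\mathcal{S}}
\newcommand{\Action}{\mathcal{A}}
\newcommand{\Stage}{\mathcal{G}}
\newcommand{\Nash}{\mathcal{N}}
\newcommand{\Real}{\mathbb{R}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Gap}{\mathrm{NG}}
\newcommand{\reward}{\overline{r}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ind}[1]{\mathbb{I}_{\{#1\}}}

\begin{document}

\title{\LARGE\bf A Rate-Free Convergence Proof for Actor-Dual-Critic Dynamics in Zero-sum and Identical-Interest Stochastic Games}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{center}\textbf{Abstract}\end{center}

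We give a short proof of the convergence theorems of Donmez, Arslantas and Sayin for actor-dual-critic dynamics. One argument covers both two-agent zero-sum and multi-agent identical-interest stochastic games, and it uses no convergence rates. It rests on two facts. First, in the long run the stage-game payoff can fall only through equilibrium payoffs. Second, equilibrium payoffs satisfy Shapley's non-expansiveness inequality \emph{locally}, even when they are not unique. We obtain the original conclusions, with the original error bound, for every discount factor. The additional step-size condition previously imposed in the identical-interest case is not needed.

\section{Introduction}

A basic question in multi-agent reinforcement learning is whether agents who see only the state and their own rewards can learn an equilibrium. \citet{DAS26} introduced the \emph{actor-dual-critic} dynamics for this setting. Each agent keeps a fast critic for its action values, an actor that moves toward an $\epsilon$-greedy response, and a slow critic for the state values. Their theorems state that these dynamics reach approximate equilibrium in zero-sum and in identical-interest stochastic games.

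The identical-interest theorem is their main technical result. Because every agent has its own critics, the stage games that the agents perceive have only approximately identical interests. The original proof handles this quantitatively. It derives almost-sure rates for the tracking error and for the mismatch between agents, carries these rates through recursions for an innovation term and its Ces\`aro mean, and deduces that the Q-functions are quasi-monotone. It then identifies the limit through the theory of chain-recurrent sets. This proof is written for two agents, and the zero-sum theorem is sketched separately from earlier results.

\subsection{Contributions}

We ask the following question:
\begin{center}
\emph{Is it enough to know that the critics' errors vanish, without knowing how fast?}
\end{center}
We show that it is, for both classes of games.

\textit{Local non-expansiveness:} If the continuation values of a zero-sum stage game move by at most $h$, its value moves by at most $\gamma h$, where $\gamma$ is the discount factor \citep{Shapley53}. An identical-interest stage game can have several equilibrium payoffs, but we show that the same inequality holds between \emph{nearby} ones (Proposition~\ref{prop:local}). This static fact replaces the rate analysis.

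\textit{One proof for both classes:} Given this inequality, two short arguments at extremal limit points show that the slow critics converge. The outside tools are martingale convergence, the Arzel\`a--Ascoli theorem (for zero-sum games only), and the classical curve selection lemma. We invoke no convergence theorem from stochastic approximation or from learning in games.

\textit{Weaker hypotheses:} We treat any number of agents and drop Assumption~3 of \citet{DAS26}. We also avoid the $O(1/k)$ mismatch estimate in their Proposition~2, which does not hold as stated (Section~\ref{sec:example}).

\subsection{Related Work}

The analysis in \citet{DAS26} is the only earlier one of these dynamics that we know, but several of our steps have clear precedents. \citet{MS96} used the near-monotonicity of the common payoff under fictitious play. \citet{BL22a,BL22b} extended this to stochastic games with observed actions. They bound the Bellman residual from below, deduce that the values converge, and conclude that the best-response gaps vanish. \citet{SZO22} followed this plan with agent-specific estimates in single-controller games. We keep the same three stages. Those analyses use a \emph{summable} lower bound on the residual, whereas we need only a non-negative limit inferior.

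For zero-sum stage games, we reproduce the duality-gap argument of \citet{Harris98} and \citet{HS06}, using the interpolation method of \citet{BHS05}. Non-critical levels of a Lyapunov function serve as barriers in \citet{Benaim99} and \citet{BHS05}, and \citet{COP13} use a related idea for near-potential games. Differentiating along a selected curve is a classical way to control critical values \citep{Milnor68}, and semialgebraic methods in stochastic games go back to \citet{BK76}. What we add is Proposition~\ref{prop:local} and its use to build barriers while the stage game itself moves.

Sections~\ref{sec:games} and~\ref{sec:dynamics} recall the model and the dynamics. Section~\ref{sec:results} states the theorems and Section~\ref{sec:proof} proves them. Section~\ref{sec:example} gives an example about rates, and Section~\ref{sec:conclusion} concludes.

\medskip\noindent\textbf{Notations.} We write $\Delta(\Action)$ for the distributions on a finite set $\Action$, $-i$ for the agents other than $i$, and $\one$ for the all-ones vector. For a vector $v$, $\max v$ and $\min v$ are its extreme entries and $\|v\|$ is its maximum norm. Vector inequalities are entrywise.

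\section{Stochastic Games}\label{sec:games}

There are $n$ agents, a finite state set $\State$, finite action sets $\Action^i$, a transition kernel $p$, and a discount factor $\gamma\in[0,1)$. At stage $k$ the agents observe $s_k$ and independently choose actions, forming a profile $a_k$. Agent $i$ receives $r_k^i=r^i(s_k,a_k,\zeta_k^i)$, where the exogenous noise $\zeta_k^i$ is i.i.d.\ with finite support, and then $s_{k+1}\sim p(\cdot\mid s_k,a_k)$. Let $\reward^i(s,a)$ be the mean reward. For any fixed initial distribution, stationary strategies $\pi^i:\State\to\Delta(\Action^i)$ give the utilities
\[
U^i(\pi)=\E\Big[\sum_{k\ge0}\gamma^k\,\reward^i(s_k,a_k)\Big].
\]
We describe both classes of games by writing $\reward^i=\sigma^i\reward$. The game is \emph{zero-sum} if $n=2$ and $(\sigma^1,\sigma^2)=(1,-1)$. It is \emph{identical-interest} if $\sigma^i=1$ for every $i$.

\section{Actor-Dual-Critic Learning Dynamics}\label{sec:dynamics}

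Fix an exploration rate $\epsilon\in(0,1)$, and let $u^i$ be uniform on $\Action^i$. Agent $i$ starts from $q_0^i=0$, $v_0^i=0$ and $\pi_0^i(s)=u^i$. At stage $k$ it plays $a_k^i\sim\pi_k^i(s_k)$ and, for all $(s,a^i)$, updates
\begin{subequations}
\begin{align}
q_{k+1}^i(s,a^i)&=q_k^i(s,a^i)+\lambda_k\,\frac{\ind{s_k=s,\,a_k^i=a^i}}{\pi_k^i(a^i\mid s)}\big(r_k^i+\gamma v_k^i(s_{k+1})-q_k^i(s,a^i)\big),\label{eq:q}\\
\pi_{k+1}^i(s)&=\pi_k^i(s)+\alpha_k\big(b_k^i(s)-\pi_k^i(s)\big),\label{eq:pi}\\
v_{k+1}^i(s)&=v_k^i(s)+\beta_k\big(\pi_k^i(s)^Tq_k^i(s,\cdot)-v_k^i(s)\big).\label{eq:v}
\end{align}
\end{subequations}
The $\epsilon$-greedy response $b_k^i(s)$ puts weight $1-\epsilon$ on a maximizer of $q_k^i(s,\cdot)$ and weight $\epsilon$ on $u^i$. Ties are broken arbitrarily. This is Algorithm~1 of \citet{DAS26}.

\section{Main Results}\label{sec:results}

\subsection{Effective Stochastic Game Formulation}

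Each $\pi_k^i(s)$ lies in the polytope $X^i:=(1-\epsilon)\Delta(\Action^i)+\epsilon u^i$, and $b_k^i(s)$ maximizes $z^Tq_k^i(s,\cdot)$ over $z\in X^i$. Put $X:=\prod_iX^i$. A strategy with values in $X^i$ can be written as $\pi^i=(1-\epsilon)\mu^i+\epsilon u^i$, and $\mu^i$ is its \emph{exploration-free} part. The effective game of \citet{DAS26} absorbs exploration into the rewards and transitions, so that its utilities are $U_\epsilon^i(\mu)=U^i(\pi)$. The Nash gap and the effective Nash gap are therefore
\begin{align*}
\Gap(\pi)&=\max_i\ \max_{\tilde\pi^i:\State\to\Delta(\Action^i)}\big(U^i(\tilde\pi^i,\pi^{-i})-U^i(\pi)\big),\\
\Gap_\epsilon(\mu)&=\max_i\ \max_{\tilde\pi^i:\State\to X^i}\big(U^i(\tilde\pi^i,\pi^{-i})-U^i(\pi)\big).
\end{align*}

\subsection{Convergence Results}

\begin{assumption}[Step Sizes]\label{as:step}
$\lambda_k=(k+1)^{-\rho_\lambda}$, $\alpha_k=(k+1)^{-\rho_\alpha}$ and $\beta_k=(k+1)^{-1}$, where $\frac12<\rho_\lambda<\rho_\alpha<1$.
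\end{assumption}

\begin{assumption}[Reachability]\label{as:reach}
Every transition probability $p(s'\mid s,a)$ is positive.
\end{assumption}

Let $R:=\max_{s,a}|\reward(s,a)|$.

\begin{theorem}[Zero-sum Stochastic Games]\label{thm:ZS}
In a two-agent zero-sum stochastic game, under Assumptions~\ref{as:step} and~\ref{as:reach}, almost surely
\begin{equation}\label{eq:goal}
\Gap_\epsilon(\mu_k)\to0\qquad\text{and}\qquad\limsup_{k\to\infty}\Gap(\pi_k)\le\frac{2\epsilon R}{(1-\gamma)^2}.
\end{equation}
\end{theorem}

\begin{theorem}[Identical-interest Stochastic Games]\label{thm:II}
In an identical-interest stochastic game with any number of agents, under Assumptions~\ref{as:step} and~\ref{as:reach}, \eqref{eq:goal} holds almost surely.
\end{theorem}

These are Theorems~1 and~2 of \citet{DAS26}, except that their Theorem~2 also requires $\rho_\alpha\ge\frac32\rho_\lambda$ and $\rho_\alpha+\rho_\lambda>\frac32$.

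\section{Convergence Analysis}\label{sec:proof}

For $v\in\Real^\State$ and a mixed action profile $x$, define
\[
f_s(v,x):=\sum_a\prod_ix^i(a^i)\Big(\reward(s,a)+\gamma\sum_{s'}p(s'\mid s,a)v(s')\Big).
\]
This polynomial is linear in each $x^i$ and $\gamma$-Lipschitz in $v$. In the \emph{stage game} $\Stage_s(v)$, agent $i$ chooses $x^i\in X^i$ and receives $\sigma^if_s(v,x)$. The total best-response gap
\[
g_s(v,x):=\sum_i\max_{z\in X^i}\sigma^i\big(f_s(v,z,x^{-i})-f_s(v,x)\big)\ge0
\]
is Lipschitz on bounded sets and vanishes exactly at equilibria. The set of \emph{equilibrium payoffs} is
\[
\Nash_s(v):=\{f_s(v,x):x\in X,\ g_s(v,x)=0\}.
\]
We follow the dynamics through agent~1's slow critic, and write
\[
v_k:=v_k^1,\qquad y_k(s):=f_s(v_k,\pi_k(s)),\qquad G_k(s):=g_s(v_k,\pi_k(s)).
\]
Our aim is to show that $y_k-v_k\to0$ and $G_k\to0$.

All iterates are bounded by a deterministic constant. Indeed, $\pi_k^i(a^i\mid s)\ge\epsilon/|\Action^i|$, so from some deterministic stage on, \eqref{eq:q} and \eqref{eq:v} are convex combinations. They then preserve any common bound on the critics that exceeds $\max_i\max|r^i|/(1-\gamma)$. In particular, $\pi_k$, $v_k^i$, $y_k$ and $G_k$ all have increments of size $O(\alpha_k)$.

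\subsection{Critic Tracking}

We use the following elementary fact twice. If $z_k\ge0$, $\kappa_k\in[0,1]$ and $\sum_k\kappa_k=\infty$, then
\begin{equation}\label{eq:fact}
z_{k+1}\le(1-\kappa_k)z_k+o(\kappa_k)\quad\Longrightarrow\quad z_k\to0.
\end{equation}
The reason is that, for each $\eta>0$, eventually $(z_{k+1}-\eta)^+\le(1-\kappa_k)(z_k-\eta)^+$.

\begin{proposition}\label{prop:track}
Almost surely, $q_k^i(s,a^i)-\sigma^if_s(v_k,a^i,\pi_k^{-i}(s))\to0$ for all $(i,s,a^i)$.
\end{proposition}

\begin{proof}
Fix $(i,s,a^i)$. We first compare the fast critic with agent $i$'s own target, and set
\[
\delta_k:=q_k^i(s,a^i)-\sigma^if_s(\sigma^iv_k^i,a^i,\pi_k^{-i}(s)).
\]
Let $\mathcal F_k$ be the history just before $a_k$ is drawn, and let $I_k:=\ind{s_k=s}$. The coefficient of $\lambda_k$ in \eqref{eq:q} equals $-I_k\delta_k+\xi_k$, where $\xi_k$ is bounded and $\E[\xi_k\mid\mathcal F_k]=0$. Put $p_k:=\E[I_k\mid\mathcal F_{k-1}]$ and $\xi_k':=(p_k-I_k)\delta_{k-1}$. The target moves by $O(\alpha_k)=o(\lambda_k)$ per stage, and $\delta_k-\delta_{k-1}\to0$. Hence
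\[
\delta_{k+1}=(1-p_k\lambda_k)\delta_k+\lambda_k(\xi_k+\xi_k')+o(\lambda_k).
\]
Both $(\xi_k)$ and $(\xi_k')$ are bounded martingale difference sequences, and $\sum_k\lambda_k^2<\infty$. So the tails $T_k:=\sum_{l\ge k}\lambda_l(\xi_l+\xi_l')$ exist and tend to zero almost surely, and
\[
\delta_{k+1}+T_{k+1}=(1-p_k\lambda_k)(\delta_k+T_k)+o(\lambda_k).
\]
By Assumption~\ref{as:reach}, $p_k$ is bounded away from zero. Thus \eqref{eq:fact} gives $\delta_k\to0$.

Now \eqref{eq:v} reads
\[
\sigma^iv_{k+1}^i(s)=(1-\beta_k)\,\sigma^iv_k^i(s)+\beta_kf_s(\sigma^iv_k^i,\pi_k(s))+o(\beta_k).
\]
Subtract the same equation for agent~1. The mismatch $z_k:=\|\sigma^iv_k^i-v_k\|$ then satisfies $z_{k+1}\le(1-(1-\gamma)\beta_k)z_k+o(\beta_k)$, so $z_k\to0$ by \eqref{eq:fact}. Together with $\delta_k\to0$, this proves the claim.
\end{proof}

The rest of the proof is deterministic. We fix a sample path on which Proposition~\ref{prop:track} holds. On this path, $b_k^i(s)$ is an $o(1)$-best response to $\pi_k^{-i}(s)$ in $\Stage_s(v_k)$, and
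\begin{equation}\label{eq:slow}
v_{k+1}=v_k+\beta_k\big(y_k-v_k+o(1)\big),\qquad\text{that is,}\qquad(k+1)v_{k+1}=kv_k+y_k+o(1).
\end{equation}

\subsection{Actor Dynamics in the Stage Games}

The next proposition contains the two classical facts about best-response dynamics that we need.

\begin{proposition}\label{prop:actor}
Fix a state $s$.
\begin{enumerate}
\item[(a)] In a zero-sum game, $G_k(s)\to0$.
\item[(b)] In an identical-interest game, $y_{k+1}(s)-y_k(s)=\alpha_k\big(G_k(s)+o(1)\big)$.
\end{enumerate}
\end{proposition}

\begin{proof}
(a) Let $L:=\limsup_kG_k(s)$. Place $\pi_k(s)$ at time $\tau_k:=\sum_{l<k}\alpha_l$ and interpolate linearly to get a Lipschitz path $\bar x$. By Arzel\`a--Ascoli, there is a subsequence along which $G_k(s)\to L$, $v_k\to v$, and $\bar x(\tau_k+\cdot)$ converges uniformly on $[-1,0]$ to a Lipschitz path $x$. Since $\beta_k=o(\alpha_k)$, the slow critic tends to $v$ uniformly over these time windows.

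Let $-1<t<t+h<0$, and regard $b_l(s)$ as constant on $[\tau_l,\tau_{l+1})$. By \eqref{eq:pi}, its average over $[\tau_k+t,\tau_k+t+h]$ converges to
\[
\frac{x(t+h)-x(t)}{h}+\frac1h\int_t^{t+h}x(t')\,dt'.
\]
Each profile being averaged lies in $X$ and consists of $(O(h)+o(1))$-best responses to $x(t)$ in $\Stage_s(v)$. By linearity, the same holds for the average. Letting $h\to0$ shows that, for almost every $t$, the profile $b:=\dot x(t)+x(t)$ consists of exact best responses to $x(t)$.

Write $f:=f_s(v,\cdot)$ and $\Gamma(t):=g_s(v,x(t))$. Then $\Gamma$ is Lipschitz, and $\Gamma(t')\ge f(b^1,x^2(t'))-f(x^1(t'),b^2)$ with equality at $t'=t$. So for almost every $t$,
\[
\dot\Gamma(t)=f\big(b^1,b^2-x^2(t)\big)-f\big(b^1-x^1(t),b^2\big)=-\Gamma(t).
\]
Hence $L=\Gamma(0)=\Gamma(-1)/e\le L/e$, and $L=0$.

(b) Multilinearity and \eqref{eq:pi} give
\[
y_{k+1}(s)-y_k(s)=\alpha_k\sum_i\big(f_s(v_k,b_k^i(s),\pi_k^{-i}(s))-y_k(s)\big)+O(\alpha_k^2+\beta_k).
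\]
The sum equals $G_k(s)+o(1)$, and the last term is $o(\alpha_k)$.
\end{proof}

In both classes, it follows that the payoff can fall only through equilibrium payoffs.
\begin{quote}
\textbf{Crossing property.} \emph{If $y_k(s)\ge c>y_{k+1}(s)$ for infinitely many $k$, and $v$ is a limit point of $v_k$ along these stages, then $c\in\Nash_s(v)$.}
\end{quote}
Indeed, along these stages $y_k(s)\to c$, and $G_k(s)\to0$ by Proposition~\ref{prop:actor}. So if $(v,x)$ is a limit point of $(v_k,\pi_k(s))$ along them, then $g_s(v,x)=0$ and $f_s(v,x)=c$.

\subsection{Local Non-expansiveness}

We use the following standard result; see \citet[Proposition~8.1.13]{BCR98} or \citet[\S3]{Milnor68}.

\begin{curve}
Let $Z\subset\Real^d$ be defined by finitely many polynomial equations and strict or weak inequalities, and let $z^*$ lie in its closure. Then there is a real-analytic curve $z:(-1,1)\to\Real^d$ with $z(0)=z^*$ and $z(t)\in Z$ for all $t\in(0,1)$.
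\end{curve}

\begin{proposition}\label{prop:local}
Fix $s$, $v^*\in\Real^\State$ and $c^*\in\Real$. If $(v,c)$ is close enough to $(v^*,c^*)$ and $c\in\Nash_s(v)$, then
\[
\gamma\min(v-v^*)\le c-c^*\le\gamma\max(v-v^*).
\]
\end{proposition}

\begin{proof}
Suppose that the upper bound fails at points $(v,c)$ arbitrarily close to $(v^*,c^*)$. Subtracting $\max(v-v^*)$ from every entry of $v$ lowers $f_s$ by $\gamma\max(v-v^*)$ and leaves the equilibria unchanged. Since $X$ is compact, the closure of
\[
Z:=\{(v,x):\ v\le v^*,\ \ x\text{ is an equilibrium of }\Stage_s(v),\ \ f_s(v,x)>c^*\}
\]
therefore contains a point $(v^*,x^*)$ with $f_s(v^*,x^*)=c^*$. It suffices to test deviations to the vertices of each $X^i$, so $Z$ is defined by finitely many polynomial conditions. Select an analytic curve $(v(t),x(t))$ that starts at $(v^*,x^*)$ and lies in $Z$ for $t>0$.

Each entry of $v(t)-v^*$ is analytic, zero at $t=0$, and non-positive for $t>0$. It is thus identically zero or has a negative leading Taylor coefficient, so $\dot v(t)\le0$ for small $t>0$. Moreover, $x(t)$ is an equilibrium, so $t'\mapsto\sigma^if_s(v(t),x^i(t'),x^{-i}(t))$ has an interior maximum at $t'=t$. The terms containing $\dot x^i(t)$ therefore drop out of the chain rule, and
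\[
\frac{d}{dt}f_s(v(t),x(t))=\gamma\,\E_{a\sim x(t)}\big[p(\cdot\mid s,a)\big]^T\dot v(t)\le0.
\]
So $f_s(v(t),x(t))\le c^*$ for small $t>0$, contrary to the definition of $Z$. The lower bound follows in the same way, with $\min$ in place of $\max$ and the two inequalities in $Z$ reversed.
\end{proof}

\subsection{Lower Bound on the Bellman Residual}

If $y_k(s)$ lies well below its running average $v_k(s)$, then it has fallen recently. We show that such a fall would be larger than Proposition~\ref{prop:local} allows.

\begin{proposition}\label{prop:lower}
We have $m:=\limsup_k\max(v_k-y_k)\le0$.
\end{proposition}

\begin{proof}
Suppose that $m>0$. Choose a state $s$ and a subsequence of stages $k$ along which $(v_k,y_k(s))\to(v^*,c^*)$ with $v^*(s)-c^*=m$. Take a small $h\in(0,1-\gamma)$, and then a level $c$ with
\begin{equation}\label{eq:level}
\frac{\gamma mh}{1-h}<c-c^*<mh.
\end{equation}
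For $k$ in the subsequence, let $l:=\lceil(1-h)k\rceil$ and $M_k:=\max_{l\le j\le k}y_j(s)$. The definition of $m$ gives $v_l(s)\le M_k+m+o(1)$. Summing \eqref{eq:slow}, we get
\[
kv_k(s)=lv_l(s)+\sum_{j=l}^{k-1}y_j(s)+o(k)\le kM_k+lm+o(k).
\]
Hence $M_k\ge c^*+mh-o(1)$. For large $k$ we thus have $M_k>c>y_k(s)$, so $y_j(s)\ge c>y_{j+1}(s)$ for some $j\in[l,k)$. Let $v$ be a limit point of these $v_j$. By the crossing property, $c\in\Nash_s(v)$.

On the other hand, \eqref{eq:slow} gives
\[
v_j-v_k=\sum_{t=j}^{k-1}\beta_t\big(v_t-y_t+o(1)\big),\qquad\text{where}\quad\sum_{t=j}^{k-1}\beta_t\le\frac{k-l}{l}\le\frac{h}{1-h}.
\]
So $(v,c)$ is within $O(h)$ of $(v^*,c^*)$, and $\max(v-v^*)\le mh/(1-h)$. For small $h$, Proposition~\ref{prop:local} yields $c-c^*\le\gamma mh/(1-h)$, which contradicts \eqref{eq:level}.
\end{proof}

\subsection{Limit Characterization}

Next we show that the iterates are trapped near their highest limit point.

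\begin{proposition}\label{prop:limit}
The sequences $v_k$ and $y_k$ converge to a common limit.
\end{proposition}

\begin{proof}
The limit points of $(v_k,y_k)$ form a compact set. Choose one, $(v^*,y^*)$, whose entries have the largest sum. By Proposition~\ref{prop:lower}, $y^*\ge v^*$. Fix $\theta\in(\gamma,1)$, and for $h>0$ let
\[
B_h:=\{(v,y):\ v\ge v^*-h\one,\ \ y\ge y^*-\theta h\one\}.
\]
If a limit point lies in $B_h$, the entries of its difference from $(v^*,y^*)$ are at least $-h$ and have a non-positive sum. So every limit point in $B_h$ is within $2|\State|h$ of $(v^*,y^*)$. The sequence visits $B_h$ infinitely often, since $(v^*,y^*)$ is an interior point. To prove convergence, it therefore suffices to show that for each small $h$ the sequence leaves $B_h$ only finitely often.

Let $k$ be large and $(v_k,y_k)\in B_h$. By \eqref{eq:slow}, $v_{k+1}$ is a convex combination of $v_k$ and $y_k+o(1)$. Both are at least $v^*-h\one$, because $y^*\ge v^*$ and $\theta<1$. An exit can thus occur only when some $y_k(s)$ falls through the level $c:=y^*(s)-\theta h$. Suppose that this happens infinitely often for some $s$, and let $(v,y)\in B_h$ be a limit point along those stages. The crossing property gives $c\in\Nash_s(v)$, and $(v,c)$ is within $2|\State|h$ of $(v^*,y^*(s))$. For small $h$, Proposition~\ref{prop:local} yields
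\[
-\theta h=c-y^*(s)\ge\gamma\min(v-v^*)\ge-\gamma h,
\]
which contradicts $\theta>\gamma$.

Hence $(v_k,y_k)\to(v^*,y^*)$. By \eqref{eq:slow}, $v_k=\frac1k\sum_{j<k}y_j+o(1)$, so $v^*=y^*$.
\end{proof}

\begin{proof}[Proof of Theorems~\ref{thm:ZS} and~\ref{thm:II}]
We first check that $G_k(s)\to0$. In the zero-sum case this is Proposition~\ref{prop:actor}(a). In the identical-interest case, choose $C$ with $|G_{k+1}(s)-G_k(s)|\le C\alpha_k$ for all $k$. Given $h>0$, let $l$ be the first stage with $\sum_{j=k}^{l-1}\alpha_j\ge h$. Then $G_j(s)\ge G_k(s)-Ch$ for $k\le j<l$, and Proposition~\ref{prop:actor}(b) gives
\[
y_l(s)-y_k(s)\ge h\big(G_k(s)-Ch\big)-o(1).
\]
The left side tends to zero by Proposition~\ref{prop:limit}. So $\limsup_kG_k(s)\le Ch$ for every $h>0$.

It remains to pass from the stage games to the stochastic game. For a stationary profile $\pi$, let $P_\pi$ be its transition matrix and $V_\pi$ its vector of discounted values for the reward $\reward$. The Bellman equation $V_\pi(s)=f_s(V_\pi,\pi(s))$ gives
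\[
V_\pi-v_k=\sum_{t\ge0}\gamma^tP_\pi^t\,\big(f_s(v_k,\pi(s))-v_k(s)\big)_{s\in\State}.
\]
Suppose that a deviation $\tilde\pi^i$ satisfies $\sigma^i\big(f_s(v_k,\tilde\pi^i(s),\pi_k^{-i}(s))-y_k(s)\big)\le d$ at every state. Applying the identity to $(\tilde\pi^i,\pi_k^{-i})$ and to $\pi_k$, we obtain
\begin{equation}\label{eq:gain}
U^i(\tilde\pi^i,\pi_k^{-i})-U^i(\pi_k)\le\frac{d+2\|y_k-v_k\|}{1-\gamma}.
\end{equation}
For deviations with values in $X^i$ we may take $d=\|G_k\|$. This proves $\Gap_\epsilon(\mu_k)\to0$.

For arbitrary $z\in\Delta(\Action^i)$, replacing $z$ by $(1-\epsilon)z+\epsilon u^i\in X^i$ changes the stage payoff by at most $2\epsilon(R+\gamma\|v_k\|)$. The common limit $v^*$ of $v_k$ and $y_k$ satisfies $\|v^*\|\le R+\gamma\|v^*\|$, so $R+\gamma\|v^*\|\le R/(1-\gamma)$. For unrestricted deviations we may therefore take $d=2\epsilon R/(1-\gamma)+o(1)$ in \eqref{eq:gain}. This gives the second part of \eqref{eq:goal}.
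\end{proof}

\section{An Illustrative Example}\label{sec:example}

This section is not used in the proof. Proposition~2 of \citet{DAS26} asserts that, in identical-interest games, the agents' global Q-functions $\reward(s,a)+\gamma\sum_{s'}p(s'\mid s,a)v_k^i(s')$ almost surely differ by $O(1/k)$. The following example shows that this estimate is not available.

Take one state, two agents with one action each, $\gamma\in(0,1)$, and independent rewards uniform on $\{-1,1\}$. The Q-functions differ by $\gamma(v_k^1-v_k^2)$. Change $r_0^1$ from $-1$ to $1$, keep all other rewards fixed, and let $D_k$ and $W_k$ be the resulting changes in $q_k^1$ and $v_k^1$. Then $D_0=0$, $D_1=2$, and for $k\ge1$,
\[
kW_k=\sum_{l<k}D_l,\qquad D_{k+1}=(1-\lambda_k)D_k+\lambda_k\gamma W_k.
\]
All terms are non-negative, so $W_k\ge2/k$ for $k\ge2$. Induction gives $D_k\ge\kappa/k$ for $k\ge2$, where $\kappa:=2\min\{D_2,\gamma\}>0$. Hence $kW_k\to\infty$. Agent~2's iterates are unchanged, so $k(v_k^1-v_k^2)$ is unbounded for at least one of the two values of $r_0^1$. The estimate thus fails with probability at least $1/2$. Our argument needs only that the mismatch tends to zero.

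\section{Concluding Remarks}\label{sec:conclusion}

We proved both convergence theorems for the actor-dual-critic dynamics from the fact that the critics' errors vanish. Stage payoffs can fall only through equilibrium payoffs, and equilibrium payoffs are locally $\gamma$-contractive in the continuation values. Together these facts force the slow critics to converge. Randomness and reachability enter only in Proposition~\ref{prop:track}, so Assumption~\ref{as:reach} can be replaced by any condition under which that proposition holds. The proof gives no rate for the Nash gap, and finding one is a natural next question.

\end{document}
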